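\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}

\title{Lipschitz functions of subexponential complexity are sections of minimum time functions of smooth games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a differential inclusion with a smooth Hamiltonian and a smooth target satisfying Petrov's condition, the minimum time function $T$ is smooth on an open dense subset of the reachable set. We show that, in the presence of an adversarial disturbance, $T$ can instead be prescribed. Let $f$ be a Lipschitz function on $[0,1]^m$ whose values can be computed to $l$ binary digits by circuits of size $2^{o(l)}$. In dimension $7m+7$ we construct a state-independent $C^\infty$ Hamiltonian and a $C^\infty$ target for which $f$ is a section of $T$, up to an additive constant. On an open set, $T$ is a smooth function of $f$ and of the remaining variables. With a $C^k$ target, $k$ finite, every Lipschitz function occurs in dimension $(k+1)m+6$. The same results hold for $u_t+\cH(\nabla u)=0$ in one dimension less. For that equation we show that the growth of the dimension in $k$ is optimal, and that for $C^\infty$ data some restriction on $f$ is necessary.
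\end{abstract}

\section*{Introduction}

This paper asks how much of the regularity theory of the minimum time function survives when the dynamics is subject to a disturbance. Let $\cK\subset\R^n$ be a compact target, let $F\subset\R^n$ be a convex body, and consider
\begin{equation}\label{game}
\dot y(t)\in F+e(t),\qquad |e(t)|\le R,
\end{equation}
where $e(\cdot)$ is chosen by an opponent. Denote by $T$ the least time in which arrival at $\cK$ can be guaranteed. If the closed ball of radius $R$ about the origin lies in the interior of $F$, then $T$ is Lipschitz and is a viscosity solution of
\begin{equation}\label{stat}
H(\nabla T)=1\ \text{ in }\R^n\setminus\cK,\qquad T=0\ \text{ on }\cK,
\end{equation}
where $H(p)=\sup_{v\in F}\langle -v,p\rangle-R|p|$; see \cite[Chapter VIII]{BCD}.

For $R=0$ the Hamiltonian is convex and much more is true, even when $F$ depends on the state. Suppose that $H$ is $C^2$ for $p\neq0$, that $\partial\cK$ is $C^2$, and that Petrov's condition holds. Cannarsa and Scarinci \cite{CSc}, following \cite{CF}, proved that $T$ is $C^2$ near every point of the reachable set outside $\cK$ at which it has a proximal subgradient. Since $T$ is semiconcave, such points have full measure. This was extended to H\"ormander vector fields in \cite{ACS}. For smooth Finsler metrics and smooth targets, the exceptional set has locally finite $(n-1)$-dimensional measure \cite{LN}.

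These results use the fact that the solution is carried by characteristics issued from the target. In a game, characteristics may also start from singular surfaces \cite{Is}. Roos \cite{Ro} showed that, for every state-independent Hamiltonian which is neither convex nor concave, some smooth initial datum gives a viscosity solution that leaves the wavefront. Rough solutions are also known. Tran and Yu \cite{TY} constructed nowhere differentiable solutions of stationary equations with a smooth bounded Hamiltonian, and \cite{BDN} contains a solution with Lipschitz initial datum whose gradient is not $BV$. These two constructions do not start from smooth data. One could therefore still hope that smooth data enforce some regularity beyond Lipschitz continuity.

We show that smooth data can produce any Lipschitz function that is not too hard to compute. Let $f$ be Lipschitz on $[0,1]^m$, and assume that
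\begin{itemize}
\item[] its values can be computed to $l$ binary digits by Boolean circuits with $2^{o(l)}$ gates.
\end{itemize}
This holds, for instance, if $f$ is computable in polynomial time. Theorem~\ref{thm:time} gives a problem \eqref{game} in dimension $n=7m+7$, with $F$ and $\cK$ of class $C^\infty$, such that
\[
T(x,y)=\Psi(y,f(x)),\qquad T(x,0)=\text{const}+f(x)
\]
for $x\in[0,1]^m$ and all small $y\in\R^{n-m}$. Here $\Psi$ is smooth and has positive derivative in its last argument, so $T$ inherits the irregularity of $f$ on an open set. If the target is only required to be $C^k$, with $k$ finite, then every Lipschitz function occurs, with $n=(k+1)m+6$. We deduce these statements from their analogues for the Cauchy problem
\begin{equation}\label{CP}
u_t+\cH(\nabla u)=0\ \text{ in }(0,\infty)\times\R^d,\qquad u(0,\cdot)=g,
\end{equation}
which are given in Theorem~\ref{thm:main}.

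Theorem~\ref{thm:entropy} shows that, for \eqref{CP} with compactly supported data, restrictions of this kind cannot be avoided. A generic Lipschitz function is not produced by $C^\infty$ data in any dimension, nor by $C^k$ data when $d<km$. We do not determine the exact class of functions produced by $C^\infty$ data, and we make no claim about low dimensions or about analytic or generic data.

The proof has two parts. First we write $f$ as the result of infinitely many operations, each of which adds a small smooth function and takes a minimum or a maximum over one variable. Then we build a Hamiltonian whose solution develops a corner at which three sheets meet. The slopes available at the corner act as the controls of two players, and the position of the corner performs the required operations.

Several ingredients are borrowed. Evaluating a circuit by a game is the idea of alternation \cite{CKS}. Our barriers are related to the max-min bounds of Bardi and Osher \cite{BO}. The finite smoothness argument uses Whitney's construction \cite{Wh}, and the lower bound is the entropy argument of Vitushkin and Kolmogorov \cite{KT}; see \cite{YC} for related results on maxima of smooth families. Universality theorems in a similar spirit are known for other evolution equations, see \cite{Ta}.

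Section~\ref{s:not} fixes the notation and Section~\ref{s:ass} states the assumptions. The two parts of the proof occupy Sections~\ref{s:prog} and~\ref{s:run}. The main theorems and an application to regularity are in Section~\ref{s:main}.

\section{Notation}\label{s:not}

We write $r_+=\max\{r,0\}$ and $\T=\R/\Z$. Smooth means $C^\infty$. For $\theta\in\T^q$ set $|\theta|_*=\sum_j|e^{2\pi\mathrm i\theta_j}-1|$. Then $|\theta|_*\ge\operatorname{dist}(\theta,\Z^q)$, so every $\rho$-Lipschitz function $v$ on $\T^q$ satisfies
\begin{equation}\label{pen}
\min_{\theta'}\{v(\theta')+\rho|\theta'-\theta|_*\}=v(\theta).
\end{equation}
We also have
\begin{equation}\label{abs}
|e^{2\pi\mathrm it}-1|=\max_{\omega\in\T}\{\cos2\pi(t+\omega)-\cos2\pi\omega\}.
\end{equation}

Solutions, subsolutions and supersolutions are understood in the viscosity sense. Besides stability under locally uniform limits, we use the following standard facts for a locally Lipschitz Hamiltonian $\cH$; see \cite{CL,BCD,Gi}.
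\begin{description}
\item[(V1)] If $g$ is Lipschitz, then \eqref{CP} has a unique Lipschitz solution, and $|\nabla u|\le\operatorname{Lip}g$. It depends on $\cH$ only through its values on the closed ball of radius $\operatorname{Lip}g$. Solutions with different data satisfy $|u-\tilde u|\le\|g-\tilde g\|_\infty+t\|\cH-\tilde\cH\|_\infty$.
\item[(V2)] Let $u$ be a Lipschitz solution and $v$ a continuous subsolution on $[t_0,t_1]\times\R^d$. If $v-u$ is bounded above, and is nonpositive at $t_0$, then $v\le u$. The symmetric statement holds for supersolutions. (No modulus of continuity for $v$ is needed, since $\operatorname{Lip}u$ bounds the momenta in the doubling of variables.)
\item[(V3)] If $\cH$ is $L$-Lipschitz, a continuous subsolution that lies below a continuous supersolution on $\{|X|\le r\}$ at $t=0$ lies below it on $\{|X|\le r-Lt\}$.
\item[(V4)] If $\cH$ is positively $1$-homogeneous, a continuous nondecreasing function of a solution is again a solution.
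\end{description}

\section{Assumptions and preliminary results}\label{s:ass}

The minimum time problems that we construct satisfy the following conditions, where $1\le k\le\infty$.
\begin{description}
\item[(H)] $H$ is positively $1$-homogeneous, and is smooth and positive on $\R^n\setminus\{0\}$.
\item[(A$_k$)] $\cK$ is the closure of a bounded open set with $C^k$ boundary.
\end{description}
Positivity of $H$ implies Petrov's condition. For large $R$, the function $H(p)+R|p|$ is the support function of a smooth convex body $-F$ with positive curvature, so $H$ comes from a problem \eqref{game}. The function $T$ is the unique nonnegative Lipschitz solution of \eqref{stat}. It is comparable to the distance from $\cK$, with constants depending only on $H$.

For a Lipschitz function $f:[0,1]^m\to\R$, \emph{subexponential complexity} means the following.
\begin{description}
\item[(C)] There are maps $c_l:\{0,\dots,2^l\}^m\to\Z$, $l\ge1$, with $|c_l(j)-2^lf(2^{-l}j)|\le1$, such that the binary expansion of $c_l(j)$ is computed from that of $j$ by a circuit with $2^{o(l)}$ gates.
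\end{description}
The gates are \textsc{not} and the binary \textsc{and} and \textsc{or}. No relation between the circuits for different $l$ is required. Polynomial time algorithms give circuits of polynomial size \cite[Chapter 6]{AB}, so Lipschitz functions computable in polynomial time satisfy (C).

\begin{definition}
A function $f:[0,1]^m\to\R$ is \emph{realized in class $C^k$ and dimension $d$} if there are $\cH\in C_c^\infty(\R^d)$, $g\in C^k_c(\R^d)$ and $\delta>0$ such that the solution of \eqref{CP} satisfies
\[
u(t,x,y)=\Psi(y,f(x))\qquad\text{for } \tfrac12\le t\le2,\quad x\in[0,1]^m,\quad y\in\R^{d-m},\ |y|<\delta,
\]
where $\Psi$ is smooth, $\partial_r\Psi(y,r)>0$ and $\Psi(0,r)=r$.
\end{definition}

We shall need one fact about marginal functions.

\begin{lemma}\label{lem:marg}
Let $\ell(Y,\lambda)$ be defined for $Y$ in an open set and $\lambda\in[0,1]$. Suppose that $\ell$ and $\nabla_Y\ell$ are continuous and that $\ell$ is convex in $\lambda$. Then every Fr\'echet supergradient of $\min_\lambda\ell(\cdot,\lambda)$ at $Y_0$ equals $\nabla_Y\ell(Y_0,\lambda)$ for some minimizer $\lambda$.
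\end{lemma}

\begin{proof}
By \cite[Theorem 3.4.4]{CS}, the superdifferential is the convex hull of these gradients. Let $\lambda_1,\lambda_2$ be minimizers and let $\lambda=c\lambda_1+(1-c)\lambda_2$ with $0\le c\le1$. Then $\lambda$ is a minimizer. The function $c\ell(\cdot,\lambda_1)+(1-c)\ell(\cdot,\lambda_2)-\ell(\cdot,\lambda)$ is nonnegative and vanishes at $Y_0$, so its gradient vanishes there. Hence the set of gradients is already convex.
\end{proof}

\section{Min-max representations of Lipschitz functions}\label{s:prog}

Until the end of Section~\ref{s:run}, functions $f$ are defined on $\T^m$. A function on $[0,1]^m$ is put in this form by the substitution $x_i\mapsto2\operatorname{dist}(x_i,\Z)$, which preserves Lipschitz continuity and (C).

\begin{definition}
Let $D>m$. A \emph{step} is an operator on $C(\T^D)$ of one of the forms
\[
Pw=\min_{\theta_i}(w+V),\qquad Pw=\max_{\theta_i}(w+V),\qquad m<i\le D.
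\]
We say that $P$ \emph{acts on} $\theta_i$ and has \emph{potential} $V$. A \emph{program of class $C^k$} is a sequence of steps $(P_\nu)_{\nu\ge1}$ whose potentials satisfy $\|V_\nu\|_{C^r}=O(\nu^{-j})$ for every $j$ and every finite $r\le k$. Its \emph{output} is $\lim_{N\to\infty}P_1P_2\cdots P_N0$.
\end{definition}

The limit is uniform, because steps are nonexpansive and $\|P_N0\|_\infty\le\|V_N\|_\infty$. Note that steps with larger index are performed first.

A finite composition of steps \emph{adds} $v$ if it sends $0$ to $v$ and acts only on variables, called \emph{working variables}, on which $v$ does not depend. It then sends $w$ to $w+v$ whenever $w$ is independent of the working variables. Changing signs and exchanging $\min$ and $\max$, we can also add $-v$. With a single working variable $\omega$, one step adds a potential that does not depend on $\omega$. By \eqref{abs}, $q$ steps add $\rho|\Phi|_*$ for a map $\Phi$ with values in $\T^q$.

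\subsection{Smooth programs}

\begin{lemma}\label{lem:circ}
Let $\Omega\ge0$ be smooth and supported in $[\frac14,\frac34]^q$. Let $E\subset\Z^q$ be $2^l$-periodic, and suppose that membership in $E$ is decided by a circuit with at most $M_0$ gates, where $M_0\ge l\ge1$. For $\rho>0$ set
\[
G(Y)=\rho\,2^{-l}\sum_{j\in E}\Omega(2^lY-j),\qquad Y\in\T^q .
\]
Then any translate of $G$ can be added in at most $CM_0$ steps, with $2q+3$ working variables and with potentials satisfying $\|V\|_{C^r}\le C_r\rho M_0^r$ for all $r$. The constants depend only on $\Omega$, $q$ and $r$.
\end{lemma}

\begin{proof}
We may assume that $\Omega\le1$ and, doubling the size of the circuit, that only inputs are negated. If $2^lY\in j+[\frac14,\frac34]^q$, then the numbers
\[
\pm\rho\,2^{-h}\sin(2\pi2^hY_i),\qquad 0\le h<l,\quad 1\le i\le q,
\]
have modulus at least $\rho2^{-l}$, and their signs give the binary digits of $j$ modulo $2^l$ and their negations. Feed these functions into the circuit, reading ``positive'' as ``true'', \textsc{and} as $\min$ and \textsc{or} as $\max$. At the points just considered, the result $\Xi(Y)$ is at least $\rho2^{-l}$ if $j\in E$, and is negative otherwise. Hence, with $\Omega^{\rm per}=\sum_{j\in\Z^q}\Omega(\cdot-j)$,
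\[
G(Y)=\min\bigl\{\rho2^{-l}\Omega^{\rm per}(2^lY),\ \max\{0,\Xi(Y)\}\bigr\}\qquad\text{for all }Y.
\]

It follows that $G$ is an entry of a list $(v_1,\dots,v_M)$, with $M\le CM_0$, obtained from the zero list by at most $CM_0$ transitions
\begin{equation}\label{trans}
v_i^{\rm new}(Y)=\lambda_i(Y)+\min_{j\in E_i}v_j(\varsigma Y),\qquad 1\le i\le M,
\end{equation}
or the same with $\max$. Here $\varsigma\in\{1,2\}$, the sets $E_i$ are nonempty, and $\|\lambda_i\|_{C^r}\le C_r\rho$. Indeed, $l+1$ transitions with $\varsigma=2$ and $E_i=\{i\}$ produce the sines and the term with $\Omega^{\rm per}$, each being inserted at the appropriate time. After that, each gate takes one transition with $\varsigma=1$. All entries of all these lists are bounded by $\rho'=C\rho$ and are $\rho'$-Lipschitz.

Say that a function $W(Y,\iota)$ on $\T^q\times\T$ \emph{encodes} a list if $W(Y,i/M)=v_i(Y)$ and $W$ is $K\rho M$-Lipschitz in $\iota$. The constant $K$ is fixed below. The zero function encodes the zero list. Given \eqref{trans}, interpolate with bump functions of width $1/M$ to get a function $V(Y,\iota,\iota')$ with $\|V\|_{C^r}\le C_r\rho M^r$ and
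\[
V(Y,i/M,j/M)=\begin{cases}\lambda_i(Y)&j\in E_i,\\ \lambda_i(Y)+2\rho'&j\notin E_i.\end{cases}
\]
Choose $K$ so that all these functions $V$ are $K\rho M$-Lipschitz. If $W$ encodes the old list, put
\[
W^{\rm new}(Y,\iota)=\min_{Y',\iota'}\bigl\{W(Y',\iota')+V(Y,\iota,\iota')+2K\rho|M\iota'|_*+\rho'|Y'-\varsigma Y|_*\bigr\}.
\]
This function is $K\rho M$-Lipschitz in $\iota$. The expression in braces does not increase when $\iota'$ is moved to the nearest multiple of $1/M$. By \eqref{pen}, we may then take $Y'=\varsigma Y$. So $W^{\rm new}$ encodes the new list. Transitions with $\max$ are obtained by changing signs.

Each transition takes a bounded number of steps. The working variables are $(Y,\iota)$, $(Y',\iota')$ and $\omega$, and the first two groups exchange roles at each transition. In the last transition we replace $Y$ by the translated argument of $G$, and we freeze $\iota$ at the position of $G$ in the list.
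\end{proof}

In this lemma, an oscillation of height $\rho2^{-l}$ and wavelength $2^{-l}$ costs potentials of size about $\rho$. The oscillations of a Lipschitz function have slope of order one, which would give no decay. We therefore distribute the digits of $x$ between two variables, $x$ and $\xi=2^lx$.

\begin{proposition}\label{prop:smooth}
A Lipschitz function $f$ satisfying {\rm(C)} is the output of a program of class $C^\infty$ with $D=7m+3$.
\end{proposition}

\begin{proof}
Take $0\le\psi\in C_c^\infty((-1,1)^m)$ with $\sum_{j\in\Z^m}\psi(\cdot-j)=1$. For $l\ge0$ put $\epsilon_l=2^{-2l-3}$ and
\[
f_l(x)=\epsilon_l\sum_{j\in\Z^m}c_{2l+3}(j)\,\psi(x/\epsilon_l-j),
\]
where the maps $c_l$ are extended periodically. The functions $f_l$ are smooth and uniformly Lipschitz, and $|f_l-f|\le C4^{-l}$. The function
\[
\Phi_{l,j}(t)=\epsilon_l^{-1}\psi(t)\,(f_{l+1}-f_l)(\epsilon_l(j+t))
\]
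is determined by the integers $c_{2l+3}(j+j')-c_{2l+3}(j)$ and $c_{2l+5}(4j+j')-4c_{2l+3}(j)$ with $|j'|_\infty\le4$. These are bounded, because $f$ is Lipschitz. So $\Phi_{l,j}$ belongs to a finite family independent of $l$ and $j$, and a circuit of size $2^{o(l)}$ tells which member it is.

For $i,j\in\Z^m$, let $[i,j]$ be the element of $j+2^{l+3}\Z^m$ that lies in $2^li+[-2^{l+2},2^{l+2})^m$. Define on $\T^m\times\T^m$
\[
G_l(x,\xi)=\epsilon_l\sum_{i,j}\psi(2^{l+3}x-i)\,\Phi_{l,[i,j]}(2^{l+3}\xi-j).
\]
Suppose that $\xi=2^ly$ and $|y-x|\le2^{-l-3}$. Then every nonzero term has $|j-2^li|_\infty\le1+2^{l+1}<2^{l+2}$, so $[i,j]=j$. Therefore
\begin{equation}\label{Gl}
|G_l|\le C4^{-l},\qquad G_l(x,2^ly)=(f_{l+1}-f_l)(y)\quad\text{if }|y-x|\le2^{-l-3}.
\end{equation}
Each of the finitely many products $\psi\otimes\Phi_{l,j}$ is a finite signed sum of translates of nonnegative smooth functions supported in $[\frac14,\frac34]^{2m}$. Thus $G_l$ is a signed sum of boundedly many functions covered by Lemma~\ref{lem:circ}, with $l+3$ in place of $l$, $\rho=2^{-l}$ and $M_0=2^{o(l)}$.

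Let $K$ be a large constant. Block number $l$ of our program is the operation
\[
w(x,\xi')\longmapsto G_l(x,\xi)+\min_{\xi'}\{w(x,\xi')+K2^{-l}|\xi'-2\xi|_*\},
\]
where $\xi,\xi'\in\T^m$ exchange roles from one block to the next. The blocks are performed in decreasing order of $l$, and are followed by $w\mapsto f_0(x)+\min_\xi\{w(x,\xi)+K|\xi-x|_*\}$. There are $3m+(4m+3)$ variables. A step in block $l$ has index $\nu\le2^{o(l)}$, and for each $r$ its potential has $C^r$ norm at most $2^{-l+o(l)}$. So the program is of class $C^\infty$.

If we start from $0$ at block $L-1$, the result is
\begin{equation}\label{FL}
f_0(x)+\min_{\xi_0,\dots,\xi_L}\Bigl\{K|\xi_0-x|_*+\sum_{l<L}\bigl(G_l(x,\xi_l)+K2^{-l}|\xi_{l+1}-2\xi_l|_*\bigr)\Bigr\}.
\end{equation}
We claim that this equals $f_L(x)$, which will finish the proof. The choice $\xi_l=2^lx$ gives the value $f_L(x)$.

For any other choice, set $y_{-1}=x$ and let $y_l\in\R^m$ be a solution of $2^ly_l\equiv\xi_l$ nearest to $y_{l-1}$. The terms containing $K$ add up to at least $K\Delta$, where $\Delta=\sum_{l=0}^L|y_l-y_{l-1}|$. Let $L'\le L$ be the largest integer such that $\Delta\le2^{-l-3}$ for all $0\le l<L'$. By \eqref{Gl},
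\[
f_0(x)+\sum_{l<L'}G_l(x,\xi_l)=f_{L'}(y_{L'-1})+\sum_{l<L'}\bigl(f_l(y_{l-1})-f_l(y_l)\bigr)\ge f_{L'}(x)-C\Delta .
\]
If $L'<L$, then $\Delta>2^{-L'-3}$. In that case both $\sum_{l\ge L'}|G_l|$ and $|f_L-f_{L'}|$ are at most $C4^{-L'}\le8C\Delta$. The constants do not depend on $K$ or $L$. For large $K$, therefore, \eqref{FL} is at least $f_L(x)$.
\end{proof}

\subsection{Programs of finite smoothness}

\begin{proposition}\label{prop:finite}
Let $1\le k<\infty$. Every Lipschitz function $f$ is the output of a program of class $C^k$ with $D=(k+1)m+2$.
\end{proposition}

\begin{proof}
Put $N=km+1$, $q=2^{(k+1)m}$ and $b=2^{(k+1)N}$. Then $q^N=b^m$ and $b>(2q)^k$. Build a tree of cubes with root $Q_0=[0,1]^N$ as follows: divide each cube into $q^N$ equal cubes, and take as its children the concentric cubes of half their side. Match this tree with the tree of $b$-adic subcubes of $[0,1]^m$.

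For a cube $Q$ of generation $l$, let $y_Q$ be the center of the matching cube and set $f_Q=f(y_Q)+Kb^{-l}$. For $l\ge1$, let $Q'$ be the parent of $Q$. Choose $0\le\psi_Q\le1$, equal to $1$ on $Q$ and supported in the interior of the doubled cube, with $\|\psi_Q\|_{C^k}\le C(2q)^{kl}$. The series
\[
(\Upsilon,V)=(y_{Q_0},f_{Q_0})+\sum_{Q\ne Q_0}(y_Q-y_{Q'},\,f_Q-f_{Q'})\,\psi_Q
\]
converges in $C^k(\T^N)$, since in generation $l$ the supports are disjoint and the coefficients are $O(b^{-l})$.

The limiting Cantor set is mapped by $\Upsilon$ onto $[0,1]^m$, and $V=f\circ\Upsilon$ on it. At any other point, $(\Upsilon,V)$ is a convex combination of $(y_Q,f_Q)$ and $(y_{Q'},f_{Q'})$ for some $Q$. So $V\ge f\circ\Upsilon$ everywhere if $K$ is large. Consequently
\[
f(x)=\min_{\eta\in\T^N}\{V(\eta)+(\operatorname{Lip}f)\,|x-\Upsilon(\eta)|_*\}.
\]
This takes finitely many steps, in the variables $x$, $\eta$ and $\omega$. The remaining steps are given zero potentials.
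\end{proof}

\section{Execution of a program by a Hamilton--Jacobi equation}\label{s:run}

This section is devoted to the proof of the following result.

\begin{proposition}\label{prop:run}
Let $1\le k\le\infty$. If $f:\T^m\to\R$ is the output of a program of class $C^k$ on $\T^D$, then $f$ is realized in class $C^k$ and dimension $D+3$.
\end{proposition}

The space variables are $(s,x,z_1,z_2)\in\R\times\R^D\times\R^2$, and the dual variables are $(\sigma,p,q_1,q_2)$. We regard $f$ as a function of the first $m$ coordinates of $x$.

\subsection{The Hamiltonian and the initial datum}

Step $\nu$ will take place on the interval $[s_{\nu+1},s_\nu]$, where $s_\nu=1/(4\nu)$. On this interval we use the coordinate $\tau\in[0,6]$ defined by $s=s_{\nu+1}+h_\nu\tau$, with $h_\nu=(s_\nu-s_{\nu+1})/6$. We denote by $I_\nu[\tau_1,\tau_2]$ the part where $\tau_1\le\tau\le\tau_2$.

Put $\gamma_\nu=\gamma_0(\nu+1)^{-j_\nu}$. Here $4\le j_\nu\uparrow\infty$ so slowly that $\|V_\nu\|_{C^r}=O(\gamma_\nu^j)$ for all $j$ and all finite $r\le k$, which is possible by a diagonal argument. By taking $\gamma_0\le\frac14$ small, we can make $\sup_\nu\gamma_\nu/h_\nu^2$ as small as we wish.

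Fix $0\le\eta\in C_c^\infty(0,6)$ with $\eta=1$ on $[1,2]$, $\eta=0$ on $[3,4]$ and $\eta(5)>0$. Let $\Gamma$ be a smooth convex function on $\R$ with $\Gamma(0)=\Gamma'(0)=0$ such that
\begin{itemize}
\item $\Gamma'=-1$ on $(-\infty,-1]$;
\item $\Gamma''=\gamma_\nu\eta(\tau)$ on $I_\nu[0,6]$;
\item $\Gamma''(s)=1/(1-s)$ on $[\frac13,\frac12]$, $\Gamma''=0$ on $[1,\infty)$, and $\int_{1/3}^1\Gamma''\le1$.
\end{itemize}
Fix also $0\le\mu\in C^\infty_c(0,1)$ with $\mu\not\equiv0$ and $|\mu'|\le1$. We define $A,B:\R\to\R^D$ as follows. Let $P_\nu$ act on $\theta_i$. On $I_\nu[3,4]$ set $B=\gamma_\nu^2\mu'(\tau-3)e_i$ if $P_\nu$ is a minimum, and $A=\gamma_\nu^2\mu'(\tau-3)e_i$ if $P_\nu$ is a maximum. Elsewhere $A$ and $B$ vanish. The functions $\Gamma$, $A$ and $B$ are smooth at $0$ because $\gamma_\nu$ decays faster than any power of $h_\nu$.

Write
\[
q_0=1-q_1-q_2,\qquad E(q)=q_1q_2+8q_0(q_1-q_2).
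\]
Let $\chi=\chi(q_0)\in[0,1]$ be smooth, equal to $0$ for $q_0\le\frac15$ and to $1$ for $q_0\ge\frac14$. With $a=q_1/q_0$ and $b=q_2/q_0$, our Hamiltonian is the smooth function
\begin{equation}\label{Ham}
\cH=\chi\,\bigl[\sigma+\langle A(a)+B(b),p\rangle+q_0(\Gamma(a)-\Gamma(b))\bigr]+(1-\chi)E(q).
\end{equation}

The potentials are stored in the initial datum, after a rescaling. Let $\delta_{\nu,i}=\gamma_{\nu'}^3$, where $\nu'\le\nu$ is the largest index such that $P_{\nu'}$ acts on $\theta_i$. If there is no such index, let $\delta_{\nu,i}=1$. For small $\varepsilon>0$ and $\nu\le N$, put
\[
\tilde V_\nu(x)=\varepsilon V_\nu\bigl((x_i/\delta_{\nu,i})_i\bigr),\qquad
w_\nu(x)=\varepsilon(P_\nu\cdots P_N0)\bigl((x_i/\delta_{\nu,i})_i\bigr),\qquad w_{N+1}=0.
\]
The scales $\delta_{\nu,i}$ and $\delta_{\nu+1,i}$ differ only for a variable on which $w_{\nu+1}$ does not depend. Hence, if $P_\nu$ acts on $\theta_i$, the function $w_{\nu+1}+\tilde V_\nu$ has period $\gamma_\nu^3$ in $x_i$, and $w_\nu$ is its minimum or maximum over $x_i$. Moreover, $w_1\to\varepsilon f$ uniformly as $N\to\infty$.

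Since $\delta_{\nu,i}\ge\gamma_\nu^3$, we have $\|\tilde V_\nu\|_{C^r}\le C_{r,j}\varepsilon\gamma_\nu^j$ for all $j$ and all finite $r\le k$. For small $\varepsilon$, bounds of the same form hold for the small root $U_\nu$ of
\begin{equation}\label{U}
h_\nu U_\nu\int\mu+\frac{U_\nu^2}{2\gamma_\nu h_\nu}\int(\mu')^2=\tilde V_\nu .
\end{equation}
Set $\phi(s,x)=\mu(\tau-1)U_\nu(x)$ for $s\in I_\nu[1,2]$, and $\phi=0$ elsewhere. Then $\phi\in C^k$, and for small $\varepsilon$
\begin{equation}\label{small}
|\phi_s|+|\phi_{ss}|+|\nabla_x\phi|+|\nabla_x\phi_s|\le\gamma_\nu^2\qquad\text{on }I_\nu[0,6]\times\R^D.
\end{equation}
The functions
\[
Z_1=z_1-\Gamma(s)+\phi(s,x),\qquad Z_2=z_2+\Gamma(s)
\]
are Lipschitz. They are classical stationary solutions, because $\cH=0$ when $q=(1,0)$ or $q=(0,1)$.

Finally, for $r\ge0$ let
\[
S_r(y,y')=\max_{0\le\lambda\le1}\{\lambda y+(1-\lambda)y'+r\lambda(1-\lambda)\}.
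\]
This function is $C^1$ for $r>0$, and $S_0=\max$. By mollifying $S_0$ with an even kernel of small support, we obtain a smooth Lipschitz function $S$, nondecreasing in both arguments, with $S_0\le S\le S_1$. The initial datum is the Lipschitz $C^k$ function
\[
g=S\bigl(Z_1,-S(-Z_2,0)\bigr).
\]
Let $u$ be the corresponding solution of \eqref{CP}.

\subsection{Formation of the corner}

Let $\vartheta(s)$ be smooth and nondecreasing, with $\vartheta=0$ for $s\le-2$ and $\vartheta=1$ for $s\ge-1$.

\begin{lemma}\label{lem:corner}
There is a constant $C_0$ such that
\[
\max\{Z_1,\min\{Z_2,-C_0\vartheta\}\}\le u(1,\cdot)\le\max\{Z_1,\min\{Z_2,C_0\vartheta\}\}.
\]
\end{lemma}

\begin{proof}
At $t=0$, the functions $Z_1$ and $-S_{1-t}(-Z_2,C_0t\vartheta)$ lie below $g$, while $S_{1-t}(Z_1,Z_2)$ and $S_{1-t}(Z_1,C_0t\vartheta)$ lie above $g$. By (V2), it suffices to show that for $0<t<1$ the first two are subsolutions and the last two are supersolutions. Let $\lambda$ be the maximizer in $S_{1-t}$.

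For $S_{1-t}(Z_1,Z_2)$ we have $q=(\lambda,1-\lambda)$. Thus $\cH=\lambda(1-\lambda)$, which is minus the time derivative.

For $v=S_{1-t}(Z_1,C_0t\vartheta)$ we have $q=(\lambda,0)$, and $v_t+\cH(\nabla v)$ equals $q_0$ times
\[
C_0\vartheta-\lambda+8(1-\chi)\lambda+\chi\bigl[C_0t\vartheta'+\Gamma(a)-a\Gamma'(s)+a\phi_s+a\langle A(a),\nabla_x\phi\rangle\bigr].
\]
Where $\chi\ne0$ we have $\lambda\le a\le4$. If $s\le-1$, the square bracket is at least $a$, so the whole expression is nonnegative. If $s\ge-1$, then $\vartheta=1$ and the bracket is bounded below independently of $C_0$, so the same holds for large $C_0$.

For $-S_{1-t}(-Z_2,C_0t\vartheta)$ we have $q=(0,\lambda)$. We obtain the opposite of the expression above, with $b$ in place of $a$ and without the terms in $\phi$.
\end{proof}

\subsection{Barriers}

For $s\in\R$ and $a\ge0$ define
\[
\Pi(s,a)=\Gamma(a)-\Gamma(s_+)-\Gamma'(s)(a-s_+),\qquad
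J(s,a)=\int_{1/3}^1(s-r)_+(r-a)_+\Gamma''(r)\,dr .
\]
Then $\Pi\ge0$. For $s\ge0$, $\Pi(s,a)$ is the integral of $|a-r|\Gamma''(r)$ over the interval between $s$ and $a$. The function $J$ is $C^1$ and convex in $a$. It vanishes if $s\le\frac13$ or $a\ge1$, and $0\le J\le s_+$. For a function $w(s,x)$ set
\[
\cL(w;a,b)=w_s+\Pi(s,a)-\Pi(s,b)+a\phi_s+\langle A(a)+B(b),\nabla_xw+a\nabla_x\phi\rangle .
\]

Consider pairs of locally Lipschitz functions of $(s,x)$, defined for $s$ in an interval and $x\in\R^D$. We call $(w,a)$ a \emph{lower pair} if, almost everywhere,
\[
0\le a\le1,\qquad a_s\ge|\nabla_xa|,\qquad \cL(w;a,b)+J_s(s,b)\le0\quad\text{for all }b\in[0,4].
\]
We call $(w,b)$ an \emph{upper pair} if, almost everywhere,
\[
0\le b\le1,\qquad b_s\ge|\nabla_xb|,\qquad \cL(w;a,b)-J_s(s,a)\ge0\quad\text{for all }a\in[0,4].
\]
Pairs on adjacent intervals can be concatenated if they agree at the common endpoint.

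\begin{lemma}\label{lem:bar}
Let $\kappa$ be smooth, with $0\le\kappa'\le1$. If $(w,a)$ is a lower pair on an open interval, then
\[
\underline u=\max\Bigl\{Z_1,\ \inf_{b\ge0}\frac{w+J(s,b)-\kappa(s-t)+aZ_1+bZ_2}{1+a+b}\Bigr\}
\]
is a continuous subsolution for $s$ in that interval. If $(w,b)$ is an upper pair, then
\[
\overline u=\min\Bigl\{\max\{Z_1,Z_2\},\ \sup_{a\ge0}\frac{w-J(s,a)+\kappa(s-t)+aZ_1+bZ_2}{1+a+b}\Bigr\}
\]
is a continuous supersolution.
\end{lemma}

\begin{proof}
Mollify $w$ and $a$. The first two conditions on a lower pair are preserved. The third is affine in the derivatives of $w$, with continuous coefficients, so it is preserved up to an error that tends to zero locally uniformly. By stability, we may therefore argue as if $w$ and $a$ were smooth.

Consider a supergradient $(\pi,\sigma,p,q)$ of $\underline u$ at some point, where $\pi$ is the time component. If $\underline u=Z_1$ at that point, the supergradient is the gradient of $Z_1$, and $\pi+\cH=0$. So assume that $\zeta=\underline u-Z_1>0$.

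Let $\ell$ be the fraction in the definition of $\underline u$, and use the parameter $\lambda=b/(1+a+b)\in[0,1]$. Then
\[
\ell=\frac{1-\lambda}{1+a}(w-\kappa+aZ_1)+\lambda Z_2+\frac{1-\lambda}{1+a}\,J\Bigl(s,\frac{(1+a)\lambda}{1-\lambda}\Bigr).
\]
The last term is convex in $\lambda$, being the perspective of a convex function, and it vanishes for $\lambda\ge\frac12$. By Lemma~\ref{lem:marg}, our supergradient is the gradient of $\ell$ at a fixed minimizing $\lambda$. If $\lambda=1$, it is the gradient of $Z_2$, and again $\pi+\cH=0$.

If $\lambda<1$, then $b\,\partial_b\ell=0$ by minimality, so we may differentiate at fixed $b$ instead. This gives $q_0=1/(1+a+b)$, $q=q_0(a,b)$, $\pi=q_0\kappa'$ and
\[
\sigma=q_0\bigl(w_s+J_s-\kappa'+a\phi_s+(b-a)\Gamma'(s)-\zeta a_s\bigr),\qquad
p=q_0(\nabla_xw+a\nabla_x\phi-\zeta\nabla_xa).
\]
Substituting in \eqref{Ham}, we find
\[
\pi+\cH=\chi q_0\Bigl[\cL(w;a,b)+J_s(s,b)-\zeta\bigl(a_s+\langle A(a)+B(b),\nabla_xa\rangle\bigr)\Bigr]+(1-\chi)(q_0\kappa'+E).
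\]
If $\chi\neq0$, then $b\le4$ and the square bracket is nonpositive, since $|A(a)+B(b)|\le1$. If $\chi\ne1$, then $q_1\le q_0\le\frac14$ and $q_2\ge\frac12$, so $E\le q_0-2q_0$. Hence $\pi+\cH\le0$.

For $\overline u$, note first that $\max\{Z_1,Z_2\}$ is a supersolution, because $\cH=q_1q_2\ge0$ on its subgradients. At a point where $\overline u<\max\{Z_1,Z_2\}$ we have $\overline u\ge Z_1$, so $\zeta=Z_2-\overline u>0$. The same computation shows that a subgradient is either the gradient of $Z_1$ or satisfies
\[
\pi+\cH=\chi q_0\Bigl[\cL(w;a,b)-J_s(s,a)+\zeta\bigl(b_s+\langle A(a)+B(b),\nabla_xb\rangle\bigr)\Bigr]+(1-\chi)(E-q_0\kappa').
\]
Now $\chi\ne1$ implies $q_2\le q_0\le\frac14$, and so $E\ge2q_0$. Hence $\pi+\cH\ge0$.
\end{proof}

\subsection{Propagation along the corner}

\begin{lemma}\label{lem:prop}
There is $t_0$ with the following property. For $t\ge t_0$, $\frac12\le s\le2$ and $\alpha,\beta\in[\frac13,\frac12]$,
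\[
\inf_{b\ge0}\frac{\varepsilon f-J(s,\alpha)+J(s,b)+\alpha Z_1+bZ_2}{1+\alpha+b}\ \le\ u\ \le\
\sup_{a\ge0}\frac{\varepsilon f-J(s,a)+J(s,\beta)+aZ_1+\beta Z_2}{1+a+\beta}.
\]
\end{lemma}

\begin{proof}
We first record two bounds which keep different steps from interfering. For $\gamma_0$ small,
\begin{align}
\Pi(s,r)&\ge2\gamma_\nu^2&&\text{if } r\in I_\nu[3,4],\ s\ge0,\text{ and } s\text{ is not interior to }I_\nu[2,6],\label{gap1}\\
\Pi(s,r)&\ge2\gamma_\nu^2&&\text{if } s\in I_\nu[1,2]\text{ and } r\in I_{\nu'}[3,4]\text{ for some }\nu'.\label{gap2}
\end{align}
Indeed, in these cases $\Pi(s,r)/(\gamma_\nu h_\nu^2)$ is at least one of the positive numbers $\int_0^1\tau\eta$, $\int_2^3(3-\tau)\eta$ and $\int_4^6(\tau-4)\eta$.

Fix $N$. We build lower and upper pairs from left to right. The Lipschitz constant of $w$ in $x$ will increase only in stage (b) below, at a rate at most $2\gamma_1^2$ by \eqref{small}. So we shall always have $|\nabla_xw+a\nabla_x\phi|\le1$ for $a\in[0,4]$.

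\smallskip
\emph{(a) The start.} For $s\le s_{N+1}$, take the lower pair $(-s_+,s_+)$ and the upper pair $(s_+,s_+)$. The required inequalities follow from $\Pi(s,s_+)=0$, $\Pi\ge0$ and \eqref{small}. Adding a constant to $w$ does not affect the definition of a pair. We therefore omit the constants $\mp s_{N+1}$ below. It remains to pass from $(w_{\nu+1},s)$ at $s_{\nu+1}$ to $(w_\nu,s)$ at $s_\nu$, for $\nu=N,\dots,1$.

\smallskip
\emph{(b) Adding the potential.} On $I_\nu[0,2]$ let
\[
a^*=s-\phi_s/\gamma_\nu,\qquad w_s=\phi_s^2/(2\gamma_\nu)-s\phi_s,\qquad w(s_{\nu+1},\cdot)=w_{\nu+1}.
\]
By \eqref{U} and an integration by parts, $w=w_{\nu+1}+\tilde V_\nu$ at $\tau=2$.

By \eqref{small}, $a^*_s\ge|\nabla_xa^*|$. Since $a^*=s$ outside $I_\nu[1,2]$, the function $a^*(\cdot,x)$ maps this interval, on which $\Gamma''=\gamma_\nu$, into itself. Hence $a^*$ minimizes the convex function $a\mapsto\Pi(s,a)+a\phi_s$, and the minimum is $-w_s$. Also $A(a^*)=0$. By \eqref{gap1},
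\[
\cL(w;a^*,b)\le-\Pi(s,b)+|B(b)|\le0,
\]
so $(w,a^*)$ is a lower pair.

Next we have $\cL(w;a,s)\ge w_s+\Pi(s,a)+a\phi_s-|A(a)|$. This is nonnegative if $A(a)=0$, and also, by \eqref{gap1}, if $\phi_s=0$. In the remaining case $s\in I_\nu[1,2]$ and $a\in I_{\nu'}[3,4]$ for some $\nu'$. Then $w_s+a\phi_s\ge-\gamma_\nu^2$ and $|A(a)|\le\gamma_{\nu'}^2$, while $\Pi(s,a)\ge\gamma_\nu^2+\gamma_{\nu'}^2$ by \eqref{gap1} and \eqref{gap2}. So $(w,s)$ is an upper pair.

\smallskip
\emph{(c) Taking the extremum.} On $I_\nu[2,6]$ we have $\phi=0$. Suppose that $P_\nu$ is a minimum over $\theta_i$, so that $A=0$ on this interval. Put $v=w_{\nu+1}+\tilde V_\nu$ and
\[
w(s,x)=\min\{v(x+ye_i):|y|\le\gamma_\nu^2h_\nu(\tau-2)\}.
\]
Then $w_s+\gamma_\nu^2|w_{x_i}|\le0$ almost everywhere. This gives $\cL(w;s,b)\le0$ for $b\in I_\nu[3,4]$, and \eqref{gap1} gives it for all other $b$. So $(w,s)$ is a lower pair. At $\tau=6$ the range of $y$ contains a full period $\gamma_\nu^3$, so $w=w_\nu$.

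For the upper barrier we use a family of pairs. For $|\lambda|\le1$ let
\[
b^\lambda(s)=s+\lambda h_\nu\mu(\tau-3),\qquad w^\lambda(s,x)=v\Bigl(x-\int_{s_{\nu+1}+2h_\nu}^sB(b^\lambda(r))\,dr\Bigr).
\]
The function $b^\lambda$ is nondecreasing and equals $s$ outside $I_\nu[3,4]$. Since $\Gamma$ is affine on that interval, $\Pi(s,b^\lambda)=0$. Hence $\cL(w^\lambda;a,b^\lambda)\ge\Pi(s,a)-|A(a)|\ge0$ by \eqref{gap1}, and $(w^\lambda,b^\lambda)$ is an upper pair.

For $\tau\ge4$, the shift in $w^\lambda$ equals
\[
\gamma_\nu^2h_\nu\,e_i\int_0^1\mu'(r+\lambda\mu(r))\,dr .
\]
The integral has derivative $-\int(\mu')^2\neq0$ at $\lambda=0$. For small $\gamma_0$, the shifts therefore cover a period, and $\min_\lambda w^\lambda=w_\nu$ on $I_\nu[4,6]$.

On $I_\nu[2,6]$ we take the minimum over $\lambda$ of the supersolutions given by Lemma~\ref{lem:bar}. This is again a continuous supersolution. On $I_\nu[2,3]$ it is the barrier of the upper pair $(v,s)$. On $I_\nu[4,6]$ it is the barrier of the upper pair $(w_\nu,s)$, because $\overline u$ is nondecreasing in $w$. So it joins the neighboring pieces to form a supersolution.

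If $P_\nu$ is a maximum, we exchange lower and upper pairs. This is legitimate because, when $\phi=0$, the substitution $(w,a,b,A,B)\mapsto(-w,b,a,B,A)$ changes the sign of $\cL$.

\smallskip
\emph{(d) The end.} For $s\ge\frac14$, take the lower and upper pairs
\[
\bigl(w_1-J(s,\alpha),\ \min\{s,\alpha\}\bigr),\qquad\bigl(w_1+J(s,\beta),\ \min\{s,\beta\}\bigr).
\]
To check the inequalities, observe that $J_s(s,\alpha)=\Pi(s,\min\{s,\alpha\})$. Moreover $\Pi(s,r)-J_s(s,r)$ is nonnegative for all $r\ge0$, and it equals $\Pi(\min\{s,\frac13\},r)$ for $r\le\frac14$. By \eqref{gap1}, it is thus at least $|A(r)|+|B(r)|$.

\smallskip
\emph{(e) Comparison.} We now have a global subsolution $\underline u$ and a global supersolution $\overline u$. The functions $w$ in the lower pairs are bounded above, and those in the upper pairs are bounded below, uniformly in $N$, $\alpha$ and $\beta$. They all vanish for $s\le0$. Taking $b=0$ in $\underline u$ and $a=0$ in $\overline u$, we get for each pair
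\begin{align*}
\underline u&\le\max\{Z_1,\min\{Z_2,\,w+J(s,0)-\kappa(s-t)\}\},\\
\overline u&\ge\max\{Z_1,\min\{Z_2,\,w-J(s,0)+\kappa(s-t)\}\}.
\end{align*}
Choose $\kappa$ with $\kappa(r)\ge(r+C_1)_+$ everywhere and $\kappa(r)=0$ for $r\le-C_1-1$. Recall that $J(s,0)\le s_+$. For large $C_1$, independent of $N$, $\alpha$ and $\beta$, Lemma~\ref{lem:corner} gives $\underline u\le u\le\overline u$ at $t=1$.

All three functions are uniformly Lipschitz in $t$, so (V2) extends these inequalities to $t\ge1$. For $t\ge C_1+3$ and $s\le2$ we have $\kappa(s-t)=0$. The conclusion follows from stage (d) on letting $N\to\infty$, since $w_1\mp s_{N+1}\to\varepsilon f$ uniformly.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:run}]
We show that the two bounds of Lemma~\ref{lem:prop} coincide on an open set. Let
\[
J^*(s,\zeta)=\inf_{b\ge0}\{J(s,b)+b\zeta\},\qquad\bar\zeta=-J_b(1,\tfrac25)>0 .
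\]
Near $(1,\frac25)$ the function $J$ is smooth, and $J_{bb}(1,b)=(1-b)\Gamma''(b)=1$. Hence, for $(s,\zeta)$ near $(1,\bar\zeta)$, the infimum is attained at a point of $(\frac13,\frac12)$ and $J^*$ is smooth. For small $y$,
\[
J^*(1,\bar\zeta+y)=J^*(1,\bar\zeta)+\tfrac25y-\tfrac12y^2 .
\]

For $s$ near $1$, the functions $Z_1$ and $Z_2$ do not depend on $x$. Let $\bar z$ be the point at which $Z_1=-\bar\zeta$ and $Z_2=\bar\zeta$ when $s=1$. Set
\[
\Theta(s,z,y)=y+J^*(s,y-Z_1)-J^*(s,Z_2-y).
\]
Then $\Theta(1,\bar z,y)=\frac95y$ for small $y$. So, near $(s,z,r)=(1,\bar z,0)$, the equation $\Theta(s,z,y)=r$ has a smooth solution $y=\Psi_0(s,z,r)$, with $\partial_r\Psi_0>0$ and $\Psi_0(1,\bar z,r)=\frac59r$. The function $\Psi_0$ does not depend on $\varepsilon$. For small $\varepsilon$ we may thus take $y=\Psi_0(s,z,\varepsilon f(x))$.

Let $\alpha$ and $\beta$ attain the infima that define $J^*(s,y-Z_1)$ and $J^*(s,Z_2-y)$. In the lower bound of Lemma~\ref{lem:prop}, the numerator minus $(1+\alpha+b)y$ equals
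\[
\varepsilon f-y-J^*(s,y-Z_1)+J(s,b)+b(Z_2-y)\ \ge\ \varepsilon f-\Theta(s,z,y)=0 .
\]
Thus $u\ge y$. In the same way, the upper bound gives $u\le y$. We have proved that
\[
u(t,s,x,z)=\Psi_0(s,z,\varepsilon f(x))\qquad\text{for } t\ge t_0,\ x\in\R^D,\ (s,z)\text{ near }(1,\bar z).
\]

Multiply $u$ by $9/(5\varepsilon)$, rescale time so that $t_0$ becomes $\frac12$, and move $(1,\bar z)$ to the origin. The equation keeps the form \eqref{CP}. By (V1), we can cut off $\cH$ outside a large ball without changing $u$. By (V3), we can then cut off $g$ outside a large ball without changing $u$ on the bounded set under consideration.
\end{proof}

\section{The realization theorems and some applications}\label{s:main}

\subsection{Prescribing the solution}

\begin{theorem}\label{thm:main}
Let $f:[0,1]^m\to\R$ be Lipschitz.
\begin{itemize}
\item[(i)] If $f$ satisfies {\rm(C)}, then it is realized in class $C^\infty$ in every dimension $d\ge7m+6$.
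\item[(ii)] For every finite $k\ge1$, it is realized in class $C^k$ in every dimension $d\ge(k+1)m+5$.
\end{itemize}
\end{theorem}

\begin{proof}
Pass to the periodic form of $f$. Combine Proposition~\ref{prop:smooth} or~\ref{prop:finite} with Proposition~\ref{prop:run}, adding unused variables if necessary. Then dilate the first $m$ coordinates by the factor $2$.
\end{proof}

\begin{theorem}\label{thm:time}
Let $f:[0,1]^m\to\R$ be Lipschitz. Suppose that either
\begin{itemize}
\item[(i)] $f$ satisfies {\rm(C)}, $k=\infty$ and $n\ge7m+7$, or
\item[(ii)] $1\le k<\infty$ and $n\ge(k+1)m+6$.
\end{itemize}
Then there are $H$ satisfying {\rm(H)}, a target $\cK\subset\R^n$ satisfying {\rm(A$_k$)}, and constants $M,\delta>0$ such that
\[
T(x,y)=\Psi(y,f(x))>0\qquad\text{for } x\in[0,1]^m,\quad y\in\R^{n-m},\ |y|<\delta,
\]
where $\Psi$ is smooth, $\partial_r\Psi(y,r)>0$ and $\Psi(0,r)=M+r$.
\end{theorem}

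\begin{proof}
Let $\cH$, $g$, $u$ and $\Psi_1$ realize $-f$ in dimension $d=n-1$, and take $M>\sup|\cH|$. Then $u(t,X)+Mt$ increases in $t$ at a rate bounded between two positive constants. Let $\cK_0=\{(X,\xi):\xi\le g(X)\}$. Define $T_0=0$ on $\cK_0$, and elsewhere define $T_0(X,\xi)$ by
\[
u(T_0,X)+MT_0=\xi .
\]
The function $T_0$ is Lipschitz and comparable to the distance from $\cK_0$. Choose $H$ satisfying (H) such that
\[
H(P,\pi)=\pi\bigl(M-\cH(-P/\pi)\bigr)\qquad\text{for }\pi>0,\ |P|\le(1+\operatorname{Lip}g)\,\pi .
\]

Let $\varphi\in C^1$ touch $T_0$ from above at a point outside $\cK_0$. Then $\varphi_\xi>0$, and the function $\psi$ defined by $\varphi(X,\psi(t,X))=t$ touches $u+Mt$ from below. Hence $|\nabla\psi|\le\operatorname{Lip}g$ and $\psi_t-M+\cH(\nabla\psi)\ge0$, which is the inequality $H(\nabla\varphi)\le1$. Test functions from below are treated in the same way. So $H(\nabla T_0)=1$ outside $\cK_0$.

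Let $\cK$ satisfy (A$_k$) and coincide with $\cK_0$ in a ball of large radius $3r$ about the origin. In the ball of radius $r$ we have $T\le CT_0$ and $T_0\le CT$, with $C$ independent of $r$. By (V4), positive multiples of $(T-t)_+$ and $(T_0-t)_+$ solve $U_t+H(\nabla U)=0$ for $t>0$ outside the respective targets. They vanish near each point with $t>0$ lying over the target, so they are solutions everywhere. By (V3), $(T-t)_+$ and $(T_0-t)_+$ have the same zero set in the cone of dependence. Thus $T=T_0$ on any given bounded set, if $r$ is large.

For large $M$, the function $T_0$ equals $(\xi-\Psi_1(y,-f(x)))/M$ whenever $x\in[0,1]^m$, $y$ is small and $\xi$ is near $M$, because this value lies in $[\frac12,2]$. It remains to replace $H$ by $H/M$ and to translate $\xi$ by $M$.
\end{proof}

\subsection{Application: loss of partial regularity}

\begin{corollary}
Let $n\ge14$. For each of the following properties there are $H$ and $\cK$, satisfying {\rm(H)} and {\rm(A$_\infty$)}, such that $T$ has that property on a nonempty open subset of $\R^n\setminus\cK$.
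\begin{itemize}
\item[(i)] $T$ is $C^{1,1}$, so it has a proximal subgradient at every point, but it is not $C^2$ near any point.
\item[(ii)] The points where $T$ is not differentiable are dense.
\item[(iii)] $T$ is $C^1$, but $\nabla T$ is nowhere differentiable and is not $BV$ on any nonempty open subset.
\end{itemize}
\end{corollary}

\begin{proof}
Let $(r_l)=(\frac12,\frac14,\frac34,\frac18,\dots)$ list the dyadic rationals in $(0,1)$. Apply Theorem~\ref{thm:time}, with $m=1$, to the functions
\[
\sum_l2^{-l}(x-r_l)_+^2,\qquad\sum_l2^{-l}|x-r_l|,\qquad\sum_l3^{-l}\cos(2^l\pi x).
\]
They are Lipschitz and computable in polynomial time. The first is $C^{1,1}$, and its second derivative jumps at every $r_l$. The second has a corner at every $r_l$. The third is $C^1$, and its derivative is nowhere differentiable by Hardy's theorem \cite{Ha}, hence of unbounded variation on every interval.

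On each line parallel to the $x$-axis, $T$ is the composition of $f$ with a smooth diffeomorphism, so these properties pass to $T$. For the last assertion, recall that a $BV$ function is $BV$ on almost every such line.
\end{proof}

Part (i) shows that the regularity theorem of \cite{CSc} is false without convexity, even for state-independent Hamiltonians.

\subsection{Necessity of the restrictions}

Let $\mathcal X$ be the compact metric space of $1$-Lipschitz functions $f:[0,1]^m\to[-1,1]$, with the uniform distance.

\begin{theorem}\label{thm:entropy}
Let $k$ be finite and $m\le d<km$. The functions in $\mathcal X$ of the form $u(1,\cdot,0)$, where $u$ solves \eqref{CP} with $\cH,g\in C^k_c(\R^d)$, form a meager set. Consequently:
\begin{itemize}
\item[(i)] the least dimension $d(k,m)$ in which every Lipschitz function is realized in class $C^k$ satisfies $km\le d(k,m)\le(k+1)m+5$;
\item[(ii)] the functions that are realized in class $C^\infty$, in any dimension, form a meager subset of $\mathcal X$.
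\end{itemize}
\end{theorem}

\begin{proof}
We use two estimates from \cite{KT}. A bounded set of $C^k$ functions on a ball of $\R^d$ can be covered by $\exp(C\epsilon^{-d/k})$ uniform balls of radius $\epsilon$. For small $\epsilon$, at least $\exp(c\epsilon^{-m})$ such balls are needed to cover $\mathcal X$.

Let $\mathcal X_j\subset\mathcal X$ consist of the functions obtained from data that are supported in the ball of radius $j$ and have $C^k$ norm at most $j$. By (V1), the closure of $\mathcal X_j$ can be covered by $\exp(C_j\epsilon^{-d/k})$ balls of radius $\epsilon$. On the other hand, every neighborhood of a function $f\in\mathcal X$ contains $(1-\delta)f+\delta\mathcal X$ for some $\delta>0$. Since $d/k<m$, the set $\mathcal X_j$ is nowhere dense. This proves the first assertion.

Statement (i) now follows from Theorem~\ref{thm:main}. For (ii), choose $k>d/m$ for each $d$ and take the union over $d$.
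\end{proof}

\begin{remark}
The proof shows that, for fixed smooth data, $2^{o(l)}$ bits suffice to describe $u(1,\cdot)$ within $2^{-l}$. Condition (C) asks for a description of this length from which individual values can also be computed in $2^{o(l)}$ operations. We do not know where, between these two requirements, the exact class of realized functions lies.
\end{remark}

\end{document}
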